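# Generating the Sparse Vectors with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed sensing recovers a signal from few linear measurements, provided that the signal is sparse or lies in the range of a generative model. Kamath, Price and Karmalkar showed that the first assumption is a special case of the second: the $k$-sparse vectors in $\mathbb R^n$ form the range of a ReLU network with $k+1$ inputs, two hidden layers and width $O(n)$. We study how small such a network can be.

First, we give an explicit network with $k+1$ inputs and a single hidden layer of $3n+1$ neurons whose range is exactly the set of $k$-sparse vectors. Every network with one hidden layer and this range needs $2n-O(k)$ neurons. It needs $3n-O(k)$ neurons when $n\ge 33^{k-1}$, so in that regime our leading constant is optimal.

Second, for $2\le k<n$ we lower the number of inputs to its minimum possible value $k$, using two hidden layers of width $O(n)$. With $k$ inputs and one hidden layer, the optimal width is $\Theta(n^{k/(k-1)})$ for each fixed $k\geq 2$.

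## 1 Introduction

A signal $x\in\mathbb R^n$ can be estimated from far fewer than $n$ linear measurements if it is close to a known set $\mathcal M$ of low complexity. Given $Ax$, one asks for an estimate $\hat x$ that, with good probability, satisfies
$$\|\hat x-x\|_2\le C\min_{x'\in\mathcal M}\|x-x'\|_2. \tag{1}$$
The traditional choice of $\mathcal M$, going back to work such as [CRT06], is the set of sparse vectors
$$\Sigma_k=\{x\in\mathbb R^n:\|x\|_0\le k\}.$$
In [BJPD17], $\mathcal M$ is instead the range of a generative model $G:\mathbb R^\ell\to\mathbb R^n$. When $G$ is a ReLU network of depth $d$ and width $W$, that paper obtains (1) from $O(\ell d\log W)$ Gaussian measurements.

How large must a network be to express sparsity? Call a ReLU network $G:\mathbb R^\ell\to\mathbb R^n$ a *generator for $\Sigma_k$* if $\operatorname{Im}(G)=\Sigma_k$, and call $\ell$ its *latent dimension*. The output layer is affine, and biases are allowed unless we say otherwise. We assume $1\le k<n$ throughout.

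The first construction, in [KKP19], has latent dimension $2k$, two hidden layers and width $O(nk)$. The best one we know of is Theorem 2.2 of [KPK20], which has two hidden layers and width $O(n)$. It places very thin random slabs on the sphere $\mathbb S^k\subset\mathbb R^{k+1}$, so its latent dimension is $k+1$. Our first theorem removes both a hidden layer and the randomness.

**Theorem 1.1.** *For all $1\le k<n$, there is an explicit generator $G:\mathbb R^{k+1}\to\mathbb R^n$ for $\Sigma_k$ with one hidden layer of $3n+1$ neurons, integer weights and no biases.*

The depth is optimal, since $\Sigma_k$ is not an affine subspace. The next theorem concerns the width.

**Theorem 1.2.** *Let $G$ be a generator for $\Sigma_k$, of any latent dimension, with one hidden layer of $m$ neurons.*

*(a) If $n\ge 33^{k-1}$, then $m\ge 3n-54(k-1)$.*

*(b) The same bound holds for every $n>k$ if $G$ has no biases and does not factor through a linear map to $\mathbb R^k$.*

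*(c) In all cases, $m\ge 2n-96k$.*

So for fixed $k$, Theorem 1.1 is optimal up to an additive constant. For every $k$, it is optimal up to $O(k)$ neurons within the class in (b), to which it belongs.

The remaining parameter is the latent dimension. It is at least $k$, because $\Sigma_k$ has dimension $k$. For $k=1$ it is at least $2$, because a piecewise affine map on $\mathbb R$ has at most two unbounded pieces, while $\Sigma_1$ consists of $2n\ge4$ rays. In every other case we attain latent dimension $k$, with the depth and the order of width of [KPK20].

**Theorem 1.3.** *For all $2\le k<n$, there is a generator $G:\mathbb R^k\to\mathbb R^n$ for $\Sigma_k$ with no biases and two hidden layers, of widths $6n+2k-1$ and $6n$.*

For fixed $k$, the savings in depth and in latent dimension cannot be combined at linear width.

**Theorem 1.4.** *Let $2\le k<n$ and $r=\min\{k,\,1+\lceil\log_2 n\rceil\}$. The least width $m^*$ of a generator for $\Sigma_k$ with latent dimension $k$ and one hidden layer satisfies*
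$$\tfrac1{11}\,n^{k/(k-1)}\le m^*\le 36\,r\,n^{k/(k-1)}.$$

For example, generating $\Sigma_2$ from two inputs with one hidden layer takes $\Theta(n^2)$ neurons. One more input, or one more hidden layer, reduces this to $O(n)$.

Two gaps remain when $k$ grows with $n$. For $n<33^{k-1}$, we do not know whether the bound in Theorem 1.2(b) holds without its extra hypothesis. The bounds in Theorem 1.4 differ by a factor $O(\min\{k,\log n\})$. We also note that Theorem 1.2 uses the equality $\operatorname{Im}(G)=\Sigma_k$, and does not cover networks whose range merely contains $\Sigma_k$.

**Related work.** From [KKP19, KPK20] we take the idea of supporting each output coordinate on wedges in latent space, with at most $k$ wedges overlapping at any point. Liu and Scarlett [LS19] generate bounded vectors with at most one nonzero entry in each of $k$ fixed blocks. They use a zigzag function of one variable, and our gadget $\psi$ below is a homogeneous version of it. Controlling supports by counting roots of polynomials is a classical device from the theory of cyclic polytopes [Gal63]. The first layer in Theorem 1.3 is similar in spirit to the space-filling generators of [BT18], which increase dimension approximately.

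Two known obstructions for one hidden layer concern different problems. Such a network cannot decode sparse vectors from a small number of linear measurements [BHK23], but a generator's input need not be a linear function of its output. A network without biases whose hidden activations are always $k$-sparse reduces to at most $2k$ neurons [LSJGH26], but in our network sparsity comes from cancellation in the output layer. Finally, two hidden layers represent every continuous piecewise linear function when the width is unrestricted [BHRSY26]. The point of Theorem 1.3 is that the width is linear.

## 2 Proof overview

### 2.1 Generators from sign changes

Identify $\mathbb R^{k+1}$ with the real polynomials $p$ of degree at most $k$. A combination of four ReLUs can take both signs while vanishing whenever $p(j-1)p(j)\ge0$. We use it as the $j$-th output. Since $p$ changes sign at most $k$ times, the output is $k$-sparse, and interpolation shows that every $k$-sparse vector occurs. Neighboring outputs share a neuron, which gives width $3n+1$.

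To save an input, we use a $k$-dimensional cone of polynomials for each support and sign pattern. For suitable nodes, the cone lies in a hyperplane determined only by the sum of the chosen indices modulo an integer $Q$. When $Q=2n$, an extra layer of linear width maps $\mathbb R^k$ onto a set containing all $Q$ hyperplanes. Without that layer we must stay in one hyperplane. We then give each coordinate enough copies that any $k$ coordinates have copies with the required sum.

### 2.2 Lower bounds for one hidden layer

A network with one hidden layer bends along hyperplanes, and each hyperplane costs a neuron. In our construction, a typical coordinate has two convex and two concave bends. One bend of each kind is its own, and the other is shared with a neighbor. We show that all but $O(k)$ coordinates must, on average, cost at least this much.

Suppose that $k$ cheaper coordinates interact little, and start at a point where all of them are nonzero. For each of them, one linear constraint on the direction of motion prevents it from switching off. If the network uses more than $k$ latent directions, these coordinates therefore stay active along a family of parallel lines. Sparsity forces all other coordinates to vanish on those lines, which leads to a contradiction. If the network uses only $k$ directions, we count the cells of a hyperplane arrangement instead.

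## 3 Lower bound proofs

In this section we prove Theorem 1.2 and the lower bound in Theorem 1.4. All networks here have one hidden layer.

**Notation.** We write $\sigma(a)=\max\{a,0\}$. For $S\subseteq[n]$, $\mathbb R^S$ is the space of vectors supported in $S$. We use the classical fact that $N$ hyperplanes through the origin divide $\mathbb R^k$ into at most
$$2\sum_{j=0}^{k-1}\binom Nj \tag{2}$$
open cells (see [Cov65]).

**Removing biases.** Biases do not help to generate $\Sigma_k$.

**Lemma 3.1.** *If $G$ is a generator for $\Sigma_k$, then so is the network $G_0$ obtained by setting all its biases to zero.*

*Proof.* The difference $G-G_0$ is bounded, and $G_0$ is positively homogeneous. Hence $G_0(z)=\lim_{t\to\infty}G(tz)/t$, which lies in the closed cone $\Sigma_k$.

Conversely, let $y\in\Sigma_k$ and choose $z_t$ with $G(z_t)=ty$. Then $G_0(z_t/t)\to y$. The range of $G_0$ is a finite union of polyhedral cones, so it is closed and contains $y$. ∎

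**Latent dimension $k$.** In this case there are few linear pieces.

**Lemma 3.2.** *For $k\ge2$, a generator $G:\mathbb R^k\to\mathbb R^n$ for $\Sigma_k$ has width $m\ge n^{k/(k-1)}/11$.*

*Proof.* We may assume that there are no biases. The range spans $\mathbb R^n$, so $m\ge n$. The zero hyperplanes of the nonconstant neurons divide $\mathbb R^k$ into cells. Each cell lies in a half-space, and $G$ agrees on it with a linear map.

Fix $S$ with $|S|=k$. If the linear map of a cell has image $\mathbb R^S$, then the closed cell is mapped into a half-space of $\mathbb R^S$. Otherwise, the image of that linear map meets $\mathbb R^S$ in a proper subspace. To cover $\mathbb R^S$ we therefore need at least two cells of the first kind, and different sets $S$ need different cells. By (2),
$$\left(\frac nk\right)^k\le\binom nk\le\sum_{j=0}^{k-1}\binom mj\le\left(\frac{em}{k-1}\right)^{k-1}.$$
Since $(k-1)/k\ge1/2$ and $k^{1/(k-1)}\le2$, we get $m\ge n^{k/(k-1)}/(4e)$, and $4e<11$. ∎

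**Bends.** Let $G:\mathbb R^\ell\to\mathbb R^n$ now be a generator for $\Sigma_k$ of width $m$ without biases. Substitute $\sigma(a)=(a+|a|)/2$ and merge neurons with the same zero hyperplane. This gives the standard form (compare [Lin26])
$$G(z)=Lz+\sum_{H\in\mathcal H}v_H\,|a_H(z)|. \tag{3}$$
Here $L$ is linear, $\mathcal H$ is a set of at most $m$ distinct hyperplanes, $a_H$ is a linear form with kernel $H$, and $v_H\in\mathbb R^n$ is nonzero. Put $S_H=\operatorname{supp}(v_H)$. Call $H$ *private* if $|S_H|=1$ and *small* if $|S_H|\le2$.

Given a direction $u$, call $z$ *generic* if it lies on no $H\in\mathcal H$ and the line $z+\mathbb Ru$ misses $H\cap H'$ for all distinct $H,H'\in\mathcal H$. Each set $(H\cap H')+\mathbb Ru$ is a proper subspace, so generic points are dense. For generic $z$, the function $t\mapsto G(z+tu)$ is piecewise affine. It has one breakpoint for each $H$ with $a_H(u)\neq0$, and there its slope jumps by
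$$2|a_H(u)|\,v_H. \tag{4}$$

Let $Z$ be the subspace of all $u$ such that $G(z+tu)=G(z)$ for all $z$ and $t$. The *rank* of $G$ is the codimension of $Z$. Thus $G$ factors through a linear map to $\mathbb R^k$ exactly when its rank is at most $k$.

**Lemma 3.3.** *If a coordinate $G_j$ vanishes on $U+\mathbb Ru$ for some nonempty open set $U$, then $G_j(z+tu)=G_j(z)$ for all $z$ and $t$.*

*Proof.* Apply (4) at a generic point of $U$. It shows that $v_{H,j}=0$ whenever $a_H(u)\ne0$. By (3), $G_j(z+tu)-G_j(z)=t(Lu)_j$ for all $z$ and $t$. Taking $z\in U$ gives $(Lu)_j=0$. ∎

**Scattered sets.** Put $\tau_H=\max\{2,\lceil|S_H|/2\rceil\}$. Call $S\subseteq[n]$ *scattered* if $|S\cap S_H|<\tau_H$ for every $H\in\mathcal H$. Subsets of scattered sets are scattered. For $B\subseteq[n]$, let $\mu(B)$ be the number of $H$ with $|S_H\cap B|\ge2$.

**Lemma 3.4.** *For $0<\gamma\le1/4$, every $B\subseteq[n]$ has a scattered subset of size at least $\gamma|B|-6\gamma^2\mu(B)$.*

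*Proof.* We use the deletion method [AS16]. Sample each element of $B$ independently with probability $\gamma$. Fix $H$ and write $\tau=\tau_H$. Since $|S_H|\le2\tau$, the expected number of $\tau$-element subsets of $S_H$ inside the sample is at most
$$\binom{2\tau}{\tau}\gamma^\tau\le6\cdot4^{\tau-2}\gamma^\tau\le6\gamma^2.$$
This number is zero if $|S_H\cap B|\le1$. Deleting one element from each such subset, for every $H$, leaves a scattered set whose expected size is at least the claimed bound. ∎

**Light coordinates.** We single out two ways in which a coordinate $j$ can have few bends.

- It has *type I* if, for some sign $s_j\in\{\pm1\}$, every private $H$ satisfies $s_jv_{H,j}\ge0$.
- It has *type II* if, for some sign $s_j\in\{\pm1\}$, at most one small $H$ satisfies $s_jv_{H,j}>0$. If there is such a hyperplane, we denote it by $H_j$.

A coordinate is *light* if it has at least one of these types. The next lemma is the main step.

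**Lemma 3.5.** *Let $S$ be a scattered set of $k$ light coordinates, each with a chosen type and a corresponding sign $s_j$. There are an open ball $U$, disjoint from every $H\in\mathcal H$, and linear forms $h_j$ for $j\in S$, with the following properties.*

1. *On $U$, the support of $G$ is $S$ and every $h_j$ is nonnegative.*
2. *If the chosen type of $j$ is II, then $h_j=\pm a_{H_j}$, or $h_j=0$ if $H_j$ does not exist.*
3. *If $h_j(u)\ge0$ for all $j\in S$, then $G(z+tu)\in\mathbb R^S$ for all $z\in U$ and $t\ge0$.*

*Proof.* The vector with entries $s_j$ on $S$ and zero elsewhere has a preimage under $G$. Near that preimage, $s_jG_j>0$ for all $j\in S$, and sparsity forces the other coordinates to vanish. Choose a ball $U$ in this neighborhood that avoids the hyperplanes.

For type I, let $h_j$ be the linear form that agrees with $s_jG_j$ on $U$. For type II, let $h_j$ be whichever of $\pm a_{H_j}$ is positive on $U$, or zero if $H_j$ does not exist. This gives properties 1 and 2.

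Let $u$ be as in property 3. By continuity, it suffices to treat generic $z\in U$. Put $g(t)=G(z+tu)$. Its positive breakpoints $t_1<t_2<\cdots$ divide $[0,\infty)$ into closed intervals $I_0,I_1,\dots$, where $I_\nu$ starts at $t_\nu$ for $\nu\ge1$. Let $A_\nu$ be the set of coordinates of $g$ that are not identically zero on $I_\nu$. They are simultaneously nonzero at all but finitely many points of $I_\nu$, so $|A_\nu|\le k$. Also $A_0=S$.

If $H$ is the hyperplane crossed at $t_\nu$, then by (4) the coordinates that change slope there are exactly those in $S_H$. Therefore
$$A_{\nu-1}\,\triangle\,A_\nu\ \subseteq\ S_H\ \subseteq\ A_{\nu-1}\cup A_\nu. \tag{5}$$

Suppose that some $A_\nu$ differs from $S$, and let $R$ be the first such index. A hyperplane $H$ crossed at $t_\nu$ with $\nu<R$ has $S_H\subseteq S$ by (5). As $S$ is scattered, $|S_H|<\tau_H$, so $H$ is private.

For the hyperplane $H$ crossed at $t_R$, (5) and $|A_R|\le|S|$ give
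$$|S_H\setminus S|\le|A_R\setminus S|\le|S\setminus A_R|\le|S_H\cap S|.$$
Hence $|S_H\cap S|\ge\lceil|S_H|/2\rceil$. As $S$ is scattered, this forces $|S_H\cap S|\le1$, so $H$ is small.

Since $A_R\ne S$ and $|A_R|\le |S|$, there is some $j\in S\setminus A_R$. The function $f=s_jg_j$ satisfies $f(0)>0$ and vanishes on $I_R$.

*Case 1: the chosen type of $j$ is I.* Only private hyperplanes are crossed before $t_R$, so $f$ is convex on $[0,t_R]$ by (4). Its initial slope is $h_j(u)\ge0$. Thus $f(t_R)\ge f(0)>0$, a contradiction.

*Case 2: the chosen type of $j$ is II.* If $H_j$ exists, the ray never crosses it, because $h_j(z)>0$ and $h_j(u)\ge0$. All hyperplanes crossed up to and including time $t_R$ are small. By (4), $f$ is concave on $I_0\cup\dots\cup I_R$. A concave function that vanishes on an interval of positive length is nowhere positive. This contradicts $f(0)>0$.

So $A_\nu=S$ for all $\nu$, which proves property 3. ∎

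**Lemma 3.6.** *If $n\ge2k$ and $G$ has rank greater than $k$, then there is no scattered set of $k$ light coordinates.*

*Proof.* Suppose that $S$ is such a set, and apply Lemma 3.5. The common kernel of the $h_j$ has codimension at most $k$, so it contains a vector $u\notin Z$. Property 3, applied to $u$ and $-u$, shows that every $G_j$ with $j\notin S$ vanishes on $U+\mathbb Ru$. By Lemma 3.3, these coordinates are invariant under translation along $u$.

Choose a set $S'$ of size $k$ disjoint from $S$. There is a nonempty open set $U'$ on which all coordinates in $S'$ are nonzero. By invariance, they remain nonzero on $U'+\mathbb Ru$. Sparsity forces the coordinates in $S$ to vanish there, so by Lemma 3.3 they too are invariant along $u$. Hence $u\in Z$, a contradiction. ∎

**Lemma 3.7.** *If $G$ has latent dimension $k$, then there is no scattered set of $4k$ coordinates of type II.*

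*Proof.* Suppose that $B$ is such a set, and fix a sign $s_j$ witnessing type II for each $j\in B$. Consider the arrangement formed by the at most $4k$ hyperplanes $H_j$.

For each $S\subseteq B$ of size $k$, apply Lemma 3.5 and let $C_S$ be the cell of this arrangement containing $U$. Every $u\in C_S$ satisfies $h_j(u)\ge0$ for all $j\in S$. So, for $z\in U$,
$$G(u)=\lim_{t\to\infty}G(z+tu)/t\in\mathbb R^S.$$
Thus $G(C_S)$ lies in $\mathbb R^S$ and contains a vector with support $S$. The cells $C_S$ are therefore distinct, and (2) gives
$$\binom{4k}{k}\le2\sum_{j=0}^{k-1}\binom{4k}{j}.$$
But $\binom{4k}{j-1}<\frac13\binom{4k}{j}$ for $1\le j\le k$, so the right side is smaller than the left. ∎

*Proof of Theorem 1.2.* By Lemma 3.1 we may assume that $G$ has no biases. Let each small hyperplane $H$ give a charge of $1/|S_H|$ to every coordinate in $S_H$. The hyperplanes counted by $\mu(B)$ give nothing to coordinates outside $B$. So if every coordinate outside $B$ receives at least $c$, then
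$$m\ge|\mathcal H|\ge c\,(n-|B|)+\mu(B). \tag{6}$$

*Case 1: $G$ has rank greater than $k$.* We show that $m\ge3n-54(k-1)$, which implies all three conclusions. If $n<2k$, then $k\ge2$ and this bound is negative. So assume $n\ge2k$, and let $B$ be the set of light coordinates.

Let $j\notin B$ and $s\in\{\pm1\}$. At least two small hyperplanes satisfy $sv_{H,j}>0$, since $j$ does not have type II. At least one of these is private, since $j$ does not have type I with sign $-s$. Hence $j$ receives at least $3/2$ for each sign, and (6) holds with $c=3$.

Lemma 3.4 with $\gamma=1/18$ and Lemma 3.6 give
$$\frac{3|B|-\mu(B)}{54}\le k-1.$$
Substituting into (6) proves the bound.

*Case 2: $G$ has rank at most $k$.* Part (b) does not apply. Restrict $G$ to a complement of $Z$. The result is a generator of width $m$ whose latent dimension is at most $k$, and hence exactly $k$. We replace $G$ by this generator. As noted before Theorem 1.3, we must have $k\ge2$.

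If $n\ge33^{k-1}$, then Lemma 3.2 gives $m\ge3n$, proving (a).

For (c), let $B$ be the set of coordinates of type II. Every other coordinate is charged by at least four small hyperplanes, so (6) holds with $c=2$. Lemma 3.4 with $\gamma=1/12$ and Lemma 3.7 give $(2|B|-\mu(B))/24<4k$. Therefore $m\ge2n-96k$. ∎

## 4 Generators for $k$-sparse vectors

Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$, identified with $\mathbb R^{k+1}$ through their coefficients. For fixed $x$, the value $p(x)$ is a linear function of the input $p$. The elementary identities for our gadgets are collected in Appendix A.

### 4.1 One hidden layer and $k+1$ inputs

We use the gadget
$$\psi(a,b)=\sigma(2a+b)-\sigma(a+2b)-\sigma(a)+\sigma(b).$$
By Fact A.1, it vanishes when $ab\ge0$, and it equals $\operatorname{sign}(c)(a+b)$ near $(c,-c)$ for every $c\ne0$.

Define $D:\mathcal P_k\to\mathcal P_k$ by $(Dp)(X)=p(X-1)+p(X)$. In the monomial basis $D$ is triangular with diagonal entries $2$, so it is invertible.

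**Lemma 4.1.** *For every $S\subseteq[n]$ of size $k$, there is $q\in\mathcal P_k$ with $q(j-1)=-q(j)\ne0$ for all $j\in S$.*

*Proof.* Take $q=D^{-1}\prod_{j\in S}(X-j)$. Then $q\neq0$, and $q(j-1)=-q(j)$ for $j\in S$.

Split $S$ into maximal runs of consecutive integers. For a run $\{a+1,\dots,a+b\}$, the values of $q$ at $a,a+1,\dots,a+b$ are $c,-c,c,\dots$ for some $c$. The interval $[a,a+b]$ contains at least $b$ roots of $q$ if $c\ne0$, and at least $b+1$ roots if $c=0$. The intervals of different runs are disjoint, and the run lengths add up to $k$. Since $q$ has at most $k$ roots, no run has $c=0$. ∎

*Proof of Theorem 1.1.* Define
$$G(p)_j=\psi\big(p(j-1),\,p(j)\big),\qquad j\in[n].$$
The hidden neurons are $\sigma(p(j))$ for $0\le j\le n$, together with $\sigma(2p(j-1)+p(j))$ and $\sigma(p(j-1)+2p(j))$ for $j\in[n]$. There are $3n+1$ of them, all weights are integers, and there are no biases.

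If $G(p)_j\ne0$, then $p(j-1)p(j)<0$, so $p$ is nonzero and has a root in $(j-1,j)$. This happens for at most $k$ indices. Hence $\operatorname{Im}(G)\subseteq\Sigma_k$.

Conversely, let $y\in\mathbb R^S$ with $|S|=k$. Take $q$ from Lemma 4.1 and put $c_j=q(j-1)$. By interpolation and the invertibility of $D$, there is $w\in\mathcal P_k$ with
$$(Dw)(j)=\operatorname{sign}(c_j)\,y_j\qquad\text{for all }j\in S.$$
Let $p=q+\varepsilon w$ with $\varepsilon>0$ small. For $j\in S$, the pair $(p(j-1),p(j))$ is close to $(c_j,-c_j)$, so
$$G(p)_j=\operatorname{sign}(c_j)\,(Dp)(j)=\varepsilon y_j.$$
Moreover, $p$ changes sign on each of the $k$ intervals $(j-1,j)$ with $j\in S$. It has no other roots, so $G(p)_j=0$ for $j\notin S$. By homogeneity, $G(p/\varepsilon)=y$. ∎

This network belongs to the class in Theorem 1.2(b). Indeed, $\psi$ bends along more than one line through the origin, so it is not invariant along any nonzero direction. The map $p\mapsto(p(j-1),p(j))$ is onto $\mathbb R^2$ for each $j$. So a polynomial in $Z$ must vanish at $0,\dots,n$, and is therefore zero.

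### 4.2 Restricting to hyperplanes

The two constructions with $k$ inputs share one lemma. Fix an integer $Q\ge k$. The function $\xi(\theta)=-\cot\theta$ is increasing on $(0,\pi)$. For $t\in\{0,\dots,Q-1\}$, set
$$\theta_t=\frac{\pi(t+1/2)}{Q},\qquad x_t=\xi(\theta_t),\qquad x'_t=\xi\Big(\theta_t+\frac{\pi}{4Q}\Big).$$
The intervals $[x_t,x'_t]$ are disjoint. Define $F:\mathcal P_k\to\mathbb R^Q$ by
$$F_t(p)=\chi\big(p(x_t),p(x'_t)\big),\qquad\text{where }\chi(a,b)=\sigma(a)+\sigma(b)-\sigma(a+b).$$
Each $F_t$ uses three neurons. By Fact A.2, $F_t(p)\ne0$ only if $p$ changes sign on $[x_t,x_t']$. So $F(p)$ is $k$-sparse for every $p$.

Write $\mathrm i$ for the imaginary unit. Given $\eta>0$ and an integer $s$, let
$$E_s=\Big\{p\in\mathcal P_k:\ p(\mathrm i)\in e^{\mathrm i(\pi(s+k/2)/Q+\eta)}\,\mathbb R\Big\}.$$
The real-linear map $p\mapsto p(\mathrm i)$ is onto $\mathbb C$, so $E_s$ is a subspace of dimension $k$. It depends only on $s$ modulo $Q$.

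**Lemma 4.2.** *The following holds for all sufficiently small $\eta>0$. Let $T\subseteq\{0,\dots,Q-1\}$ have size $k$, and put $s=\sum_{t\in T}t$. Then $F(E_s)$ contains every nonnegative vector supported in $T$.*

*Proof.* There are finitely many sets $T$, so we may fix one. For $t\in T$, define
$$q(X)=\prod_{t'\in T}(X-x_{t'}),\qquad q_t(X)=\frac{q(X)}{X-x_t},\qquad p_t(X)=\big(X-\xi(\theta_t+\eta)\big)\,q_t(X).$$
We have $\mathrm i-\xi(\theta)=e^{\mathrm i\theta}/\sin\theta$. Hence $p_t(\mathrm i)$ has argument
$$\eta+\sum_{t'\in T}\theta_{t'}=\eta+\frac{\pi(s+k/2)}{Q},$$
and so $p_t\in E_s$.

Let $p=\sum_{t\in T}c_tp_t$ be a convex combination. Then $p\in E_s$. As $\eta\to0$, $p$ tends to $q$ uniformly in the coefficients $c_t$, so the estimates below hold for all convex combinations at once.

For $t\notin T$, we have $q(x_t)q(x'_t)>0$. Thus $F_t(p)=0$ when $\eta$ is small.

For $t\in T$, all $p_{t'}$ with $t'\ne t$ vanish at $x_t$. Therefore
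$$p(x_t)=c_t\big(x_t-\xi(\theta_t+\eta)\big)q_t(x_t)\to0,\qquad p(x'_t)\to(x'_t-x_t)\,q_t(x'_t)\ne0.$$
The polynomial $q_t$ has constant nonzero sign on $[x_t,x'_t]$, and $x_t<\xi(\theta_t+\eta)$. For small $\eta$ it follows that $p(x_t)p(x'_t)\le0$ and $|p(x_t)|\le|p(x'_t)|$. By Fact A.2,
$$F_t(p)=|p(x_t)|=c_t\,|p_t(x_t)|.$$
The numbers $|p_t(x_t)|$ are positive and $F$ is positively homogeneous. Varying the $c_t$ and rescaling $p$ gives every nonnegative vector supported in $T$. ∎

From now on, once $Q$ is chosen, we fix $\eta$ as in Lemma 4.2.

### 4.3 Two hidden layers and $k$ inputs

All the subspaces $E_s$ contain a common subspace of dimension $k-1$. This lets one layer cover all of them.

**Lemma 4.3.** *For $k\ge2$, there is a network $\Phi:\mathbb R^k\to\mathcal P_k$ with no biases and one hidden layer of $3Q+2k-1$ neurons whose range contains $E_0\cup\dots\cup E_{Q-1}$.*

*Proof.* The polynomials $w_\nu=X^\nu(X^2+1)$, for $0\le\nu\le k-2$, form a basis of $\{p\in\mathcal P_k:p(\mathrm i)=0\}$. For each $s$, extend them to a basis of $E_s$ by a polynomial $u_s$. Define $f_0,\dots,f_{3Q}$ by
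$$f_{3s}=w_0,\qquad f_{3s+1}=u_s,\qquad f_{3s+2}=-w_0-u_s\qquad(0\le s<Q),$$
and $f_{3Q}=w_0$. The cones spanned by the three consecutive pairs among $f_{3s},\dots,f_{3s+3}$ cover the plane $\operatorname{span}(w_0,u_s)$. Put
$$\Gamma(\alpha,\beta)=\sum_{j=0}^{3Q}f_j\,\Big[\sigma\big(\alpha-(j-1)\beta\big)-2\sigma(\alpha-j\beta)+\sigma\big(\alpha-(j+1)\beta\big)\Big].$$
This uses the $3Q+3$ neurons $\sigma(\alpha-j\beta)$ with $-1\le j\le3Q+1$. By Fact A.3, for $a,b\ge0$ and $0\le j<3Q$,
$$\Gamma\big(aj+b(j+1),\ a+b\big)=af_j+bf_{j+1}.$$
So the range of $\Gamma$ contains every plane $\operatorname{span}(w_0,u_s)$. Now let
$$\Phi(\alpha,\beta,z_1,\dots,z_{k-2})=\Gamma(\alpha,\beta)+\sum_{\nu=1}^{k-2}\big(\sigma(z_\nu)-\sigma(-z_\nu)\big)\,w_\nu.$$
Its range contains every $E_s$, and it has $3Q+3+2(k-2)=3Q+2k-1$ neurons. ∎

*Proof of Theorem 1.3.* Take $Q=2n$ and define
$$G(z)_j=F_{2j-2}(\Phi(z))-F_{2j-1}(\Phi(z)),\qquad j\in[n].$$
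The output map of $\Phi$ merges with the input map of $F$. So $G$ has no biases and two hidden layers, of widths $6n+2k-1$ and $6n$. Its outputs are $k$-sparse because those of $F$ are.

Let $y\in\mathbb R^S$ with $|S|=k$. For $j\in S$, put $t_j=2j-2$ if $y_j\ge0$, and $t_j=2j-1$ otherwise. By Lemma 4.2, some $E_s$ contains a polynomial $p$ such that $F_{t_j}(p)=|y_j|$ for all $j\in S$ and all other entries of $F(p)$ vanish. By Lemma 4.3, $p=\Phi(z)$ for some $z$. Then $G(z)=y$. ∎

### 4.4 One hidden layer and $k$ inputs

We now restrict $F$ to a single subspace $E_s$. A *label* is a pair in $[n]\times\{\pm1\}$, recording a coordinate and a sign.

**Lemma 4.4.** *Let $2\le r\le k$, $d=\lceil(2n)^{1/(r-1)}\rceil$ and $Q=rd^r$. One can assign labels to $2nrd$ elements of $\{0,\dots,Q-1\}$, one label each, so that any $k$ distinct labels are carried by $k$ elements whose sum is $\binom r2$ modulo $Q$.*

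*Proof.* Since $d^{r-1}\ge2n$, we can encode the labels by distinct words in $\{0,\dots,d-1\}^{r-1}$. Every $t\in\{0,\dots,Q-1\}$ has a unique expression
$$t=\rho+r\sum_{\nu=0}^{r-1}\delta_\nu d^\nu,\qquad 0\le\rho<r,\quad0\le\delta_\nu<d.$$
Delete the digit $\delta_\rho$ from $(\delta_0,\dots,\delta_{r-1})$. If the remaining word encodes a label, assign that label to $t$. For a given label, both $\rho$ and the deleted digit are free, so the label is assigned to exactly $rd$ elements.

Now take $k$ distinct labels. Represent the first $r$ of them using $\rho=0,1,\dots,r-1$, leaving their free digits $\lambda_0,\dots,\lambda_{r-1}$ undetermined. Represent the others using $\rho=0$ and free digit $0$. The sum of the $k$ elements is
$$\binom r2+r\Big(K+\sum_{\rho=0}^{r-1}\lambda_\rho d^\rho\Big),$$
where the integer $K$ does not depend on the $\lambda_\rho$. Choose the $\lambda_\rho$ to be the base-$d$ digits of $-K$ modulo $d^r$. ∎

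*Proof of Theorem 1.4.* The lower bound is Lemma 3.2. For the upper bound, apply Lemma 4.4 with the value of $r$ in the theorem. Take the latent space to be $E_s\cong\mathbb R^k$ with $s=\binom r2$, and define
$$G(p)_j=\sum_{t\text{ labeled }(j,+1)}F_t(p)\ -\sum_{t\text{ labeled }(j,-1)}F_t(p).$$
Each $F_t$ contributes to at most one coordinate, so $G(p)$ is $k$-sparse.

Let $y\in\mathbb R^S$ with $|S|=k$. For $j\in S$, take the label $(j,+1)$ if $y_j\ge0$, and $(j,-1)$ otherwise. Lemma 4.4 gives elements $t_j$ with these labels whose sum is $s$ modulo $Q$. They are distinct because their labels are. By Lemma 4.2, some $p\in E_s$ has $F_{t_j}(p)=|y_j|$ for all $j\in S$, with all other entries of $F(p)$ zero. Then $G(p)=y$.

The network uses three neurons for each labeled element. Since $d\le3n^{1/(r-1)}$, its width is
$$6nrd\le18\,r\,n^{r/(r-1)}.$$
If $r=k$, this is within the claimed bound. Otherwise $r-1\ge\log_2n$, so $n^{r/(r-1)}\le2n\le2n^{k/(k-1)}$, and the bound again follows. ∎

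## References

[AS16] N. Alon and J. H. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.

[BHK23] S. Bamberger, R. Heckel, and F. Krahmer. Approximating positive homogeneous functions with scale invariant neural networks. arXiv:2308.02836, 2023.

[BHRSY26] F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

[BJPD17] A. Bora, A. Jalal, E. Price, and A. G. Dimakis. Compressed sensing using generative models. In *ICML*, pages 537–546, 2017.

[BT18] B. Bailey and M. Telgarsky. Size-noise tradeoffs in generative networks. arXiv:1810.11158, 2018.

[Cov65] T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, EC-14(3):326–334, 1965.

[CRT06] E. J. Candès, J. Romberg, and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 59(8), 2006.

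[Gal63] D. Gale. Neighborly and cyclic polytopes. In *Proc. Sympos. Pure Math.*, volume 7, pages 225–232, 1963.

[KKP19] A. Kamath, S. Karmalkar, and E. Price. Lower bounds for compressed sensing with generative models. arXiv:1912.02938, 2019.

[KPK20] A. Kamath, E. Price, and S. Karmalkar. On the power of compressed sensing with generative models. In *ICML*, PMLR 119, pages 5101–5109, 2020.

[Lin26] K. A. Lindsey. The geometry of limits in ReLU network function spaces. arXiv:2610.33779, 2026.

[LS19] Z. Liu and J. Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. arXiv:1908.10744, 2019.

[LSJGH26] X. Li, Z. Sha, J. Jiang, J. Gao, and A. Han. Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130, 2026.

## A ReLU identities

**Fact A.1.** *If $ab\ge0$, then $\psi(a,b)=0$. If $c\ne0$, then $\psi(a,b)=\operatorname{sign}(c)(a+b)$ in a neighborhood of $(c,-c)$.*

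*Proof.* If $a,b\le0$, all four terms vanish. If $a,b\ge0$, their sum is $(2a+b)-(a+2b)-a+b=0$.

Near $(c,-c)$, the numbers $a$ and $2a+b$ have the sign of $c$, while $b$ and $a+2b$ have the opposite sign. So $\psi(a,b)=(2a+b)-a$ if $c>0$, and $\psi(a,b)=-(a+2b)+b$ if $c<0$. ∎

**Fact A.2.** *If $ab\ge0$, then $\chi(a,b)=0$. If $ab\le0$, then $\chi(a,b)=\min\{|a|,|b|\}$.*

*Proof.* We have $2\chi(a,b)=|a|+|b|-|a+b|$. The term $|a+b|$ equals $|a|+|b|$ in the first case and $\big||a|-|b|\big|$ in the second. ∎

**Fact A.3.** *For $\beta>0$,*
$$\sigma\big(\alpha-(j-1)\beta\big)-2\sigma(\alpha-j\beta)+\sigma\big(\alpha-(j+1)\beta\big)=\beta\max\{0,\,1-|\alpha/\beta-j|\}.$$

*Proof.* Divide by $\beta$ and put $x=\alpha/\beta-j$. The function $\sigma(x+1)-2\sigma(x)+\sigma(x-1)$ equals $1+x$ on $[-1,0]$, equals $1-x$ on $[0,1]$, and vanishes elsewhere. ∎
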